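# Twice and Thrice as Likely: What a Fixed Vocabulary of Ratios Elicits

Claude

*Autonomous unpublished manuscript*

**Abstract.** A question-based mechanism asks a respondent to rank $n$ events and then to say whether one is at least $q$ times as likely as another, for $q$ in a fixed finite vocabulary. We study the total variation error as $n$ grows, when answers are exact and the probabilities follow a symmetric Dirichlet distribution. What matters is the number $d$ of multiplicatively independent ratios in the vocabulary. For every rational vocabulary we determine the order of the worst-case error. It vanishes if and only if $d\ge2$, so "twice" and "thrice" suffice, while powers of two do not. No estimator has error of smaller order than $n^{-1/2}$ when $d=1$, $\sqrt{\log n}/n$ when $d=2$, or $1/n$ when $d\ge3$. Under Diophantine conditions, an estimator that knows the Dirichlet parameter attains these orders with $O(n)$ questions after the ranking. It attains the second for "twice" and "thrice" along an infinite sequence of $n$, and the third for any seven consecutive, sufficiently large whole numbers.

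**Keywords.** Belief elicitation, relative likelihoods, Diophantine approximation, rates of convergence.
**JEL Codes.** C13, C60, D83.

## 1. Introduction

A respondent who cannot state a probability may still know that one outcome is at least twice as likely as another. Bhattacharya and Roth (2016) show how to reward such statements so that any expected utility maximizer makes them truthfully. To make the elicited probabilities precise, they enlarge the set of ratios that the respondent is asked about. They also note the cost: "twice" and "thrice" are easy to understand, and "1.15 times" is not.

In this paper we hold the vocabulary of ratios fixed and let the number of events grow. Each new event is another unknown, but it is also a yardstick for the others. If $A$ is about three times as likely as $B$, and $B$ is about half as likely as $C$, then $A$ is about $3/2$ times as likely as $C$. Longer chains produce finer ratios and accumulate more error. How much precision can a fixed vocabulary deliver in this way?

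We answer in the setting of Bhattacharya and Roth's numerical experiments: exact answers about $n$ exclusive events whose probabilities are drawn from a symmetric Dirichlet distribution. Error is measured in total variation. The *rank* of a vocabulary is the largest number of multiplicatively independent ratios in it. Table 1 summarizes the results.

| Rank $d$ | Worst-case error given the answers | Error of the best estimator |
|---|---|---|
| $1$ | $1$ | $n^{-1/2}$ |
| $2$ | $n^{-1/2}$ | $\sqrt{\log n}\,/\,n$ |
| $\ge3$ | $n^{-1+1/d}$ | $1/n$ |

*Table 1: Orders in probability. Each entry is a lower bound for every vocabulary of rank $d$ and is attained by an explicit one. The estimator may use the Dirichlet parameter.*

Our first result concerns the worst-case error, which is the largest distance from the truth to a distribution consistent with the answers. We give a formula for its order, valid for all rational vocabularies and for almost all others. The error tends to zero exactly when the rank is at least two. Any finite list of powers of two leaves an error bounded away from zero, while the two ratios $2$ and $3$ drive it to zero at a polynomial rate.

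Our second and main result is that a well-chosen point estimate can do far better than the worst case. With rank one, the questions do not improve on the rate $n^{-1/2}$ that the ranking and the prior already deliver. Two suitable ratios give $\sqrt{\log n}/n$, and the logarithm cannot be removed. Almost any three give $1/n$, and no finite vocabulary does better. The pattern arises because chains of comparisons behave like paths in a $d$-dimensional lattice, and errors along different paths cancel to the extent that the paths avoid one another.

The answers form a nested family of semiorders. The literature following Scott and Suppes (1958), such as Cozzens and Roberts (1982), asks when such a family has a numerical representation. We ask how tightly the representation is determined. The closest quantitative work we know concerns other data. Ellenberg and Jain (2019) obtain nearly sharp rates for points on a line when distances can be compared with one another. Díaz, McDiarmid, and Mitsche (2018) and Dani, Díaz, Hayes, and Moore (2021) reconstruct random points in the plane from a single distance threshold, the latter using greedy paths as we do. We know of no earlier rates for a fixed set of ratio thresholds.

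Several of our tools are borrowed. Abbe, Massoulié, Montanari, Sly, and Srivastava (2018) find the same division between dimensions one, two, and three when differences along the edges of a known grid are observed with independent noise. They also average over paths with few intersections, following Benjamini, Pemantle, and Peres (1998). In our problem there is no noise and no given grid: the errors and the paths are both produced by the unknown probabilities. Our lower bound for estimators combines the integration by parts behind the van Trees inequality (Gill and Levit, 1995) with a constraint-preserving deformation in the spirit of Richthammer (2007) and Miłoś and Peled (2015). The results for whole numbers use classical Padé approximations to logarithms (Nikishin, 1979; Rhin and Toffin, 1986).

Section 2 sets up the model, and Section 3 states the main results. Section 4 treats particular vocabularies and counts the questions. Section 5 concludes. Appendix A analyzes the estimator, and Appendix B contains the remaining proofs.

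## 2. A Mechanism with a Fixed Vocabulary

A *vocabulary* is a nonempty finite set $Q\subset(1,\infty)$. The respondent holds probabilities $p=(p_1,\dots,p_n)$ summing to one. She ranks the events and reveals whether $p_i\ge qp_j$ for all $i,j$ and all $q\in Q$. Truthful answers can be incentivized by Proposition 5 and Lemma 2 of Bhattacharya and Roth (2016), and we take them as given. The *cell* of $p$ is the set of positive probability vectors that produce the same answers.

Fix $\alpha>0$ and let $p$ be Dirichlet with parameter $(\alpha,\dots,\alpha)$. Thus $p_i=G_i/\sum_jG_j$ for independent gamma variables $G_i$ of shape $\alpha$. The points $x_i=\log G_i$ have distribution function $F$ and density $f(x)\propto\exp(\alpha x-e^x)$. Let
$$T=\{0\}\cup\{\pm\log q:q\in Q\}.$$
The answers are the signs of the numbers $x_j-x_i-t$, $t\in T$, which are almost surely nonzero for $i\neq j$. We also speak of the cell of $x$. Let $\Gamma$ be the additive group generated by $T$. The rank $d$ of $Q$ is the rank of $\Gamma$.

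Write $\mathrm{TV}(p,p')=\frac12\sum_i|p_i-p_i'|$.[^1] The *worst-case error* $W_n$ is the supremum of $\mathrm{TV}(p,p')$ over the cell of $p$. An *estimator* $\hat p$ is a probability vector determined by the answers and by independent randomization, and its *error* is $\mathrm{TV}(p,\hat p)$. If $p'$ is proportional to nonnegative weights $G_i'$, the triangle inequality gives
$$\mathrm{TV}(p,p')\le\sum_i|G'_i-G_i|\Big/\sum_iG_i. \tag{1}$$

Constants $c,C>0$ do not depend on $n$ and may change from line to line. We write "w.h.p." for "with probability tending to one," and $\|z\|$ for the distance from $z$ to the nearest integer. The notation $X_n=\Omega_P(r_n)$ means $r_n/X_n=O_P(1)$, and $\Theta_P$ means both $O_P$ and $\Omega_P$.

A *path* consists of distinct indices $i_0,\dots,i_k$ and letters $t_1,\dots,t_k\in T$. Its *slack* is $\sum_r|x_{i_r}-x_{i_{r-1}}-t_r|$. Let $D(i,j)$ be the least slack of a path from $i$ to $j$. Under this distance, balls grow no faster than in $d$ dimensions.

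**Lemma 1.** *Let $s=s_n>0$. (i) W.h.p., every path of slack at most $s$ has at most $C(ns+\log n)$ steps. (ii) For each $i$, $\mathbb E\,\#\{j:D(i,j)\le s\}\le C(1+ns)^d$.*

*Proof.* Integrate over the $k$ signed slacks. The expected number of $k$-step paths from $i$ with slack at most $s$ is at most $(2|T|ns\max f)^k/k!$. This is at most $2^{-k}$ when $k\ge k_0=\lceil Cns\rceil$, so a union bound gives (i).

For (ii), paths longer than $k_0$ contribute at most one. A shorter path ends within $s$ of $x_i+g$, where $g$ is a sum of at most $k_0$ letters. If $\gamma$ belongs to a basis of $\Gamma$, these sums lie in $Ck_0^{d-1}$ cosets of $\gamma\mathbb Z$. Since $f$ is bounded and unimodal, $\sum_{m\in\mathbb Z}f(z+m\gamma)\le C$ uniformly in $z$. The $s$-neighborhood of each translated coset therefore contains at most $Cns$ other points in expectation. □

## 3. Recovering Probabilities from a Few Ratios

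### 3.1. Bounding the Probabilities

A periodic distortion of the log scale goes unnoticed if every $\log q$ is a multiple of its period. It is nearly unnoticed if every $\log q$ is nearly a multiple. This suggests defining
$$\frac1{\rho_n}=\min_{\xi\ge1}\Big(\xi+n\max_{t\in T}\|\xi t\|\Big).$$
Call $Q$ *tame* if every nonzero sum of at most $k$ elements of $T$ has absolute value at least $e^{-Ck}$. Rational vocabularies are tame, because such a sum is the logarithm of a fraction whose numerator and denominator are at most $e^{Ck}$. Almost all vocabularies of any given size are tame by the Borel–Cantelli lemma.

**Proposition 1.** *For every vocabulary, $W_n=\Omega_P(\rho_n)$. For every tame vocabulary, $W_n=\Theta_P(\rho_n)$.*

To evaluate $\rho_n$, take elements $u>0$ and $w_1,\dots,w_m$ of $\Gamma$, put $\theta_i=w_i/u$, and consider the condition
$$\max_i\|h\theta_i\|\ge ch^{-\lambda}\quad\text{for all integers }h\ge1. \tag{2}$$

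**Corollary 1.** *(i) Always $\rho_n\ge cn^{-1+1/d}$. (ii) If $d\ge2$, then $\rho_n\to0$. (iii) If (2) holds, then $\rho_n\le Cn^{-1/(1+\lambda)}$. In particular, a tame vocabulary has $W_n\to0$ in probability if and only if $d\ge2$.*

*Proof.* For (i), let $\gamma_1>0,\gamma_2,\dots,\gamma_d$ be a basis of $\Gamma$. Dirichlet's theorem gives an integer $1\le h\le n^{1-1/d}$ with $\|h\gamma_i/\gamma_1\|\le Cn^{-1/d}$ for all $i$. Take $\xi=\lceil\gamma_1\rceil h/\gamma_1$.

For (ii), the continuous function $\max_t\|\xi t\|$ has no positive zero, so the minimizing $\xi$ tends to infinity.

For (iii), multiply $u$ and the $w_i$ by a common integer so that $u\ge1$. If $h$ is the integer nearest to $\xi u$, then $1\le h\le C\xi$ and
$$\max_i\|h\theta_i\|\le C\max_t\|\xi t\|. \tag{3}$$
Hence $1/\rho_n\ge\min_\xi(\xi+cn\xi^{-\lambda})$. □

### 3.2. Limits on Estimation

Most of a cell's probability may lie far from its extreme points, so Proposition 1 does not limit a researcher who wants only a good guess. The limit for her is
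$$r_n=\begin{cases}n^{-1/2}&\text{if }d=1,\\ \sqrt{\log n}\,/\,n&\text{if }d=2,\\ 1/n&\text{if }d\ge3.\end{cases}$$

**Proposition 2.** *For every vocabulary and every estimator, $\mathrm{TV}(p,\hat p)=\Omega_P(r_n)$.*

The proof moves one point and drags the others along by an amount that decreases with their distance $D$ from it. Two points on the verge of changing an answer move together, so the answers do not change. Lemma 1 bounds the statistical cost of this motion.

### 3.3. Estimating the Probabilities

We identify each event with its point $x_i$. Given a point $z$, a letter $t$, and a block of other points, the answers reveal which point of the block is the first to the right of $z+t$. We call going to that point *jumping by $t$ and rounding right*, and define rounding left in the same way.

The estimator sends walkers out from each target point. A walker knows the sum of its jumps and the expected amount of its rounding. At the end it reads its position from its rank and works backward. A reading has error of order $n^{-1/2}$. But the walkers finish almost uniformly spread over a fixed window, so their average reading error is nearly the same for every target. It then disappears when the probabilities are normalized. Three ingredients are needed.

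*Moves.* Fix a positive $t_0\in T$ and $u\in\Gamma$ with $u>4t_0$. The *window* is $[-u/2,u/2)$. There is a fixed number of *stages*, each with one or two *generators* $w\in\Gamma\cap(0,u)$. The *moves* of a stage are the numbers $w$ and $w-u$. Write every move as a sum of exactly $L$ letters, padding with zeros. Only one parameter depends on $n$, an integer $k\le\sqrt n$.

*Blocks.* We use a pilot block, an entry block, a reading block, and $L+1$ travel blocks for each move of each stage. Let $H$ be the number of blocks and $\kappa=1/(2H)$. Draw $H$ independent Poisson sizes with mean $\kappa n$. For a target $a$, list the other events in the order of their labels and cut off consecutive blocks of these sizes.[^2] Given $x_a$, the blocks are independent Poisson processes with intensity $\kappa nf$. Each differs by at most one insertion and one deletion from the *reference block* obtained without omitting $a$.

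*Readings.* Let $K=u+L\max T+2$. The *reading* of $z$ in a block $P$ is
$$X_P(z)=F^{-1}\big(P(-\infty,z]/(\kappa n)\big),$$
clipped to $[-K-1,K+1]$, with $F^{-1}=+\infty$ on $[1,\infty)$. Let $f_0$ be the minimum of $f$ on $[-K-1,K+1]$, and let $\Lambda=\kappa nf_0$.

**Scheme 1.** *For each target $a$, proceed as follows.*

- ***Thin.** Keep each point $z$ of each travel block independently with probability $f_0/f(X_{\rm pilot}(z))$.*

- ***Enter.** Start at $x_a$. While the pilot reading lies outside $[-2t_0,2t_0]$, jump by $t_0$ against the sign of the reading and round left in the entry block. Let $z_0$ be the point reached, $\zeta_0$ its pilot reading, and $g_0$ the sum of the jumps. If this does not finish within $n$ jumps, set $\hat x_a=-\infty$ and go to the next target.*

- ***Travel.** A walker starts at $z_0$ with nominal position $\zeta=\zeta_0$. In each stage it independently draws $A$ uniform on $[0,1]$, $B$ uniform on $[\frac14,\frac34]$, and a number of steps $\tau\in\{1,\dots,k\}$.*
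  - *With one generator, $\tau$ is uniform and the walker's label after $j$ steps is $v(j)=j$. With two, $\Pr(\tau=j)\propto j$ and $v(j)=(\lfloor Aj\rfloor,\,j-\lfloor Aj\rfloor)$.*
  - *A step uses the generator $w$ whose coordinate in the label increases. It adds to $\zeta$ the move, $w$ or $w-u$, that keeps $\zeta$ in the window.*
  - *The walker jumps by each of the $L$ letters of that move in turn, rounding right each time in the corresponding travel block. With probability $B$, it then rounds right once more in the move's last block.*

- ***Read.** A walker that finishes at $z$ reports*
$$X_{\rm read}(z)-(\zeta-\zeta_0)-\sum_{\rm stages}\tau(L+B)/\Lambda.$$
*A walker that finds no point to round to reports zero. Let $\hat z_0$ be the mean report over the walker's random draws, and set $\hat x_a=\hat z_0-g_0$.*

*Output $\hat p_a\propto e^{\hat x_a}$.*

To keep walkers with different labels apart, we supplement (2) with
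$$\|v_1\theta_i+v_2\theta_j\|\ge c|v|^{-\omega}\quad\text{for all }i\ne j\text{ and all nonzero }v\in\mathbb Z^2. \tag{4}$$

**Proposition 3.** *There are estimators, depending on $\alpha$ and $Q$, with the following errors.*

*(i) For every vocabulary, the error is $O_P(n^{-1/2})$.*

*(ii) Suppose $\theta=\log q'/\log q$ is irrational for some $q,q'\in Q$. For a sufficiently small constant $c$, let $b_n$ be the largest denominator of a continued fraction convergent of $\theta$ with $b_n\le c\sqrt n$. Then the error is*
$$O_P\Big(\frac{\sqrt{\log n}}{n}+\frac1{b_n\sqrt n}\Big).$$
*This is $O_P(\sqrt{\log n}/n)$ along an infinite sequence of $n$, and along all $n$ if $\theta$ has bounded partial quotients.*

*(iii) Suppose (2) and (4) hold with $m\ge2$ and $\lambda(1+\omega)<2$. Then the error is $O_P(1/n)$.*

Together with Proposition 2, part (ii) shows that $\sqrt{\log n}/n$ is the exact order, for infinitely many $n$, for every vocabulary of rank two.

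## 4. Practical Implementation

### 4.1. Which Ratios Are Worth Asking About?

The "Double" sets of Bhattacharya and Roth (2016), such as $\{2,4,8\}$, all have rank one. Their three "Even" sets correspond to $\{3\}$, $\{2,5\}$, and $\{5/3,3,7\}$, of ranks one, two, and three. So only the last two have vanishing worst-case error as events are added. The next result gives rates for some specific vocabularies.

**Proposition 4.**

*(i) For $d\ge2$, the vocabulary $\{\exp(2^{i/d}):0\le i<d\}$ has rank $d$ and attains both entries in its row of Table 1.*

*(ii) For $Q=\{2,3\}$, we have $W_n=O_P(n^{-0.195})$, and some estimator has error $O_P(n^{-0.62})$. Along infinite sequences of $n$, these improve to the optimal orders $n^{-1/2}$ and $\sqrt{\log n}/n$.*

*(iii) Some estimator has error $O_P(1/n)$ for almost every vocabulary of three ratios, and for $Q=\{a,a+1,\dots,a+6\}$ whenever the integer $a$ is sufficiently large.*

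*(iv) For every $\epsilon>0$, there is an $M$ such that $Q=\{2,3,\dots,M\}$ has $W_n=O_P(n^{-1+\epsilon})$.*

### 4.2. How Many Questions Are Needed?

Although the cell records every pairwise comparison, at most $(2n-3)|Q|$ questions after the ranking determine it. Relabel so that $p_1>\dots>p_n$, fix $q$, and merge the lists $(p_i)$ and $(qp_j)$. Start at $(i,j)=(1,2)$ and ask whether $p_i\ge qp_j$. After "no," increase $j$. After "yes," increase $i$, and also $j$ if the two become equal. Stop when $j>n$.

The first $j$ with $p_i\ge qp_j$ is nondecreasing in $i$, so this procedure finds it for every $i$ for which it exists. The sum $i+j$ rises with each question and lies between $3$ and $2n-1$, which gives the count.

## 5. Conclusion

When events are many and probabilities are Dirichlet, precision does not require finely spaced ratios. Two independent ratios from a tame vocabulary make the worst-case error vanish. Almost any three achieve the best order of estimation error available to a finite vocabulary.

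These results have limits. They are asymptotic, we have not optimized constants, and the estimator uses $\alpha$. They concern typical $p$: if all ratios $p_i/p_j$ are below $\min Q$, the questions add nothing to the ranking. For "twice" and "thrice" we have not determined the best estimation error at every $n$, and our upper bound depends on the continued fraction of $\log_23$. Finally, we assume that respondents compare exactly. How much survives when they make mistakes remains open.

## References

Abbe, E., L. Massoulié, A. Montanari, A. Sly, and N. Srivastava (2018): "Group Synchronization on Grids," *Mathematical Statistics and Learning*, 1, 227–256.

Banaszczyk, W. (1993): "New Bounds in Some Transference Theorems in the Geometry of Numbers," *Mathematische Annalen*, 296, 625–635.

Benjamini, I., R. Pemantle, and Y. Peres (1998): "Unpredictable Paths and Percolation," *Annals of Probability*, 26, 1198–1211.

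Bhattacharya, V., and B. N. Roth (2016): "Rank-Based Elicitation Schemes for Relative Likelihoods of Events," Working paper, MIT.

Cozzens, M. B., and F. S. Roberts (1982): "Double Semiorders and Double Indifference Graphs," *SIAM Journal on Algebraic and Discrete Methods*, 3, 566–583.

Dani, V., J. Díaz, T. P. Hayes, and C. Moore (2021): "Reconstruction of Random Geometric Graphs: Breaking the $\Omega(r)$ Distortion Barrier," arXiv:2107.14323.

Díaz, J., C. McDiarmid, and D. Mitsche (2018): "Learning Random Points from Geometric Graphs or Orderings," arXiv:1809.09879.

Ellenberg, J. S., and L. Jain (2019): "Convergence Rates for Ordinal Embedding," arXiv:1904.12994.

Gill, R. D., and B. Y. Levit (1995): "Applications of the van Trees Inequality: A Bayesian Cramér–Rao Bound," *Bernoulli*, 1, 59–79.

Kuipers, L., and H. Niederreiter (1974): *Uniform Distribution of Sequences*. Wiley.

Miłoś, P., and R. Peled (2015): "Delocalization of Two-Dimensional Random Surfaces with Hard-Core Constraints," *Communications in Mathematical Physics*, 340, 1–46.

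Nikishin, E. M. (1979): "On Logarithms of Natural Numbers," *Izvestiya Akademii Nauk SSSR, Seriya Matematicheskaya*, 43, 1319–1327.

Rhin, G., and P. Toffin (1986): "Approximants de Padé simultanés de logarithmes," *Journal of Number Theory*, 24, 284–297.

Richthammer, T. (2007): "Translation-Invariance of Two-Dimensional Gibbsian Point Processes," *Communications in Mathematical Physics*, 274, 81–122.

Scott, D., and P. Suppes (1958): "Foundational Aspects of Theories of Measurement," *Journal of Symbolic Logic*, 23, 113–128.

Wu, Q., and L. Wang (2014): "On the Irrationality Measure of $\log 3$," *Journal of Number Theory*, 142, 264–273.

## A. Analysis of Scheme 1

### A.1. Reaching the Center

Fix a block for the target $a$ and a direction of rounding. The *inward walk* from $x_a$ repeatedly jumps by $t_0$ toward the origin and rounds, until it lies in $[-t_0,t_0]$. It *fails* if the total distance rounded reaches $t_0/2$. Let $s_a$ be this total, truncated at $t_0/2$.

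**Lemma 2.** *(i) $\mathbb E[G_as_a]\le C/n$. (ii) The expected number of failing walks with $x_a<0$ is $O(\log^2n)$. (iii) W.h.p., no walk with $x_a>0$ fails.*

*Proof.* Condition on $x_a=x$ with $|x|>t_0$. Until it fails, the walk cannot step over $[-t_0,t_0]$, and it makes at most $1+|x|/t_0$ jumps. Its $j$th rounding inspects points within $t_0/2$ of $x\mp jt_0$, so different roundings inspect disjoint intervals.

These intervals lie in $[-t_0/2,x-t_0/2]$ if $x>0$, and in $[x+t_0/2,t_0/2]$ if $x<0$. In both cases $f\ge cf(x-t_0/2)$ on them. Thus $s_a$ is stochastically dominated by a sum of at most $1+|x|/t_0$ independent exponentials of rate $cnf(x-t_0/2)$.

The ratio $f(x)/f(x-t_0/2)$ equals $C\exp(-(1-e^{-t_0/2})e^x)$, which is integrable against $e^x(1+|x|)\,dx$. This gives (i). By Markov's inequality, the expectation in (ii) is at most
$$n\int_{-\infty}^0\min\{f(x),\,C(1+|x|)/n\}\,dx=O(\log^2n).$$

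For (iii), choose $\eta>0$ with $(1+\eta)e^{-t_0/2}<1$. W.h.p., $\max_aG_a\le(1+\eta)\log n$. For positive $x$ in this range, the rate above is at least $n^c$ and there are $O(\log\log n)$ jumps. A union bound finishes the proof. □

### A.2. One Stage

Write $\langle\cdot\rangle$ for the average over a walker's draws with the blocks held fixed. Consider one stage with a fixed starting point and nominal position. Continue the walker to time $k$, whatever the value of $\tau$, and let $S_j/\Lambda$ be the distance rounded in its first $j$ steps.

Call the stage *$\Delta$-separated* if $\Delta\ge4(L+1)k$ and the nominal positions of distinct labels $v$ with $|v|_1<k$ are at least $\Delta/\Lambda$ apart. Call the walker *lost* if $S_k\ge\Delta$, and put
$$M=\big(S_\tau-\tau(L+B)\big)\mathbf 1\{\text{not lost}\}.$$

**Lemma 3.** *Suppose the stage is $\Delta$-separated and its travel blocks are independent Poisson processes on $\mathbb R$ with constant intensity $\Lambda$. Then $\Pr(\text{lost})\le e^{-\Delta/4}$ and $\mathbb E\langle M\rangle^2\le C\sigma^2$, where $\sigma^2=1+\log k$ with one generator and $\sigma^2=1$ with two.*

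*Proof.* **Independent labels.** For a move $t_1+\dots+t_L$, translate its $\ell$th block by $-(t_1+\dots+t_\ell)$, taking $t_{L+1}=0$. The rounding in a step is then the distance one travels to the right, from the start of the step, to meet a point of the first translated block, then one of the second, and so on.

A walker with label $v$ is at the nominal position of $v$, plus a fixed offset, plus $S_j/\Lambda$. Until $S$ reaches $\Delta$, it therefore inspects only an interval of length $\Delta/\Lambda$ attached to $v$. These intervals are disjoint. We can thus couple the walkers, until they are lost, with an ideal system in which each label has its own independent unit-rate processes on $(0,\infty)$.

In the ideal system, step $j+1$ uses a label with $|v|_1=j$, which no walker has used earlier. Given $A,B,\tau$, the increments of $S$ are independent. Each is gamma with shape $L+1$ with probability $B$, and with shape $L$ otherwise. Hence
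$$\Pr(\text{lost})\le2^{(L+1)k}e^{-\Delta/2}\le e^{-\Delta/4}.$$
Moreover, $N_j=S_j-j(L+B)$ is a martingale with $\mathbb EN_j^2\le Cj$ and $\mathbb EN_j^4\le Cj^2$. Since $\mathbb E[N_\tau^2\mathbf 1\{\text{lost}\}]\le Cke^{-\Delta/8}\le C$, it suffices to bound $\mathbb E\langle N_\tau\rangle^2$ in the ideal system.

**Two walkers.** Take a second walker with independent draws, marked by primes, and condition on both triples $(A,B,\tau)$. Both $N$ and $N'$ are martingales for the filtration that reveals, at step $j+1$, the processes of all labels with $|v|_1=j$ and the two coin flips. Put $Z_j=S'_j-S_j$.

If $v(j)\ne v'(j)$, the next increments $I$ and $I'$ of $S$ and $S'$ are conditionally independent. Suppose the labels agree and, by symmetry, $Z_j=z\ge0$. Then $\min(I,z)$ and $I'$ depend on disjoint intervals and are independent. The covariance of $I$ and $I'$ is therefore at most $C(\mathbb E(I-z)_+^2)^{1/2}\le Ce^{-z/4}$. It follows that
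$$\mathbb E\langle N_\tau\rangle^2=\mathbb E[N_\tau N'_{\tau'}]\le C\sum_{j<k}\mathbb E\big[\mathbf 1\{v(j)=v'(j)\}\,e^{-|Z_j|/4}\big]. \tag{5}$$
Write $Z_j=\beta j+R_j$, where $\beta=B'-B$ has a bounded density and $R_j=N'_j-N_j$.

**Two generators.** For $j\ge1$, the labels agree with probability $1/j$. Condition on $A$ and $A'$. The event $|\beta|\le j^{-1/3}$ has probability at most $Cj^{-1/3}$. Outside it, Chebyshev's inequality gives $\Pr(|Z_j|\le j^{2/3}/2)\le Cj^{-1/3}$. The $j$th term of (5) is thus $O(j^{-4/3})$, and the sum is bounded.

**One generator.** Condition on $B$ and $B'$, with $\beta>0$ by symmetry. Given the past, $|Z_{j+1}-Z_j|\ge1$ with probability at least $e^{-2}/4$. Indeed, the first walker's optional rounding exceeds $2$ with probability $e^{-2}$, and in that case one outcome of its coin gives such an increment.

Let $\phi(z)=\log(1+e^{-z/4})$. This function is convex, with $\phi''(z)\ge ce^{-|z|/4}$. Hence
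$$\mathbb E\phi(Z_{j+1})-\mathbb E\phi(Z_j)\ge\beta\,\mathbb E\phi'(Z_j)+c\,\mathbb Ee^{-|Z_j|/4}.$$
Summing and using $\phi\ge0$,
$$c\sum_{j<k}\mathbb Ee^{-|Z_j|/4}\le\mathbb E\phi(Z_k)+\beta\sum_{j<k}\mathbb E|\phi'(Z_j)|.$$
Now $\phi(Z_k)\le1+(Z_k)_-\le1+R_k^2/(4\beta k)$, so the first term on the right is at most $C/\beta$. Also $|\phi'(z)|\le\min(1,e^{-z/4})$, so the fourth moment bound gives
$$\mathbb E|\phi'(Z_j)|\le e^{-\beta j/8}+\min\{1,\,C\beta^{-4}j^{-2}\}.$$
The sum of these bounds over $j$ is at most $C/\beta^2$. Therefore (5) is at most $C\,\mathbb E\min(k,1/|\beta|)\le C(1+\log k)$. □

### A.3. Accuracy of the Scheme

**Lemma 4.** *Suppose every stage is $\Delta$-separated from every starting position, where $n^c\le\Delta\le\sqrt n$. Suppose also that, for every $\zeta_0$, the law of the final nominal position is within $\delta$ of the uniform law $\nu$ on the window in Kolmogorov distance. Then Scheme 1 has error $O_P(\sigma/n+\delta/\sqrt n)$, where $\sigma$ is the largest of the values in Lemma 3.*

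*Proof.* For a block $P$, let $Y_P(z)=P(-\infty,z]/(\kappa n)-F(z)$. Doob's inequality gives $\mathbb E\sup_zY_P(z)^2\le C/n$. For $|z|\le K$, Taylor's theorem gives
$$|X_P(z)-z|\le C|Y_P(z)|,\qquad \Big|X_P(z)-z-\frac{Y_P(z)}{f(z)}\Big|\le CY_P(z)^2. \tag{6}$$
Let $\mathcal E_a$ be the event that the pilot block of $a$ has $\sup|Y_{\rm pilot}|\le R/\sqrt n$. By comparison with the reference block, all the $\mathcal E_a$ hold together with probability at least $1-C/R^2-o(1)$. We fix $R$ and allow constants to depend on it.

**Rounding errors.** Condition on $x_a$ and on the pilot and entry blocks. Assume that $\mathcal E_a$ holds and that the entry step finishes. Readings are monotone, so (6) gives $|z_0|\le3t_0$ and $|z_0-\zeta_0|\le C/\sqrt n$.

On $[-K,K]$, the thinned travel blocks are independent Poisson processes with intensities $\Lambda(z)=\Lambda(1+O(n^{-1/2}))$. Their joint likelihood ratio with respect to constant intensity $\Lambda$ has second moment
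$$\exp\Big(\sum_{\rm blocks}\int_{-K}^K\frac{(\Lambda(z)-\Lambda)^2}{\Lambda}\,dz\Big)\le C. \tag{7}$$

Call a walker *good* if it is lost in no stage. A walker that finds no point to round to counts as lost. Until it is lost, a walker ends each step within $C/\sqrt n$ of its nominal position and inspects only $[-K,K]$.

Let $M_*$ be the sum of the variables $M$ over the stages for a good walker, and zero otherwise. Under constant intensity, apply Lemma 3 to each stage, conditionally on the blocks and draws of earlier stages, and use Jensen's inequality. Since $|M|\le C\Delta$, discarding walkers lost in other stages has a negligible effect. We obtain $\mathbb E\langle M_*\rangle^2\le C\sigma^2$. By (7) and the Cauchy–Schwarz inequality, the actual blocks therefore satisfy
$$\mathbb E|\langle M_*\rangle|\le C\sigma,\qquad\Pr(\text{not good})\le Ce^{-\Delta/8}.$$

**Reading errors.** A good walker finishing at $z$ reports $z_0+M_*/\Lambda+X_{\rm read}(z)-z$. Let $\mu$ be the law, under $\langle\cdot\rangle$, of the final point, replaced by the final nominal position when the walker is not good. Reports are bounded, so
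$$\hat z_0-z_0=\frac{\langle M_*\rangle}\Lambda+\int(X_{\rm read}(z)-z)\,d\mu(z)+O\big(\langle\mathbf 1\{\text{not good}\}\rangle\big).$$
The measure $\mu$ is independent of the reading block, and its Kolmogorov distance from $\nu$ is at most $\delta+C/\sqrt n$. By (6), replacing the integrand by $Y_{\rm read}/f$ costs $O(1/n)$ in expectation. Next, with $P$ the reading block,
$$\int\frac{Y_{\rm read}}f\,d(\mu-\nu)=\frac1{\kappa n}\int\Psi\,d(P-\kappa nF),\qquad\text{where }\Psi(x)=\int_{[x,\infty)}\frac{d(\mu-\nu)}f.$$
Integration by parts gives $|\Psi|\le C(\delta+n^{-1/2})$. Given $\mu$, this Poisson integral has mean zero and variance at most $C(\delta+n^{-1/2})^2/n$.

Finally, $\int(Y_{\rm read}/f)\,d\nu$ differs by $O(1/n)$ from the same integral for the reference reading block. Call the latter $c_*$. It does not depend on $a$, and $|c_*|\le1$ w.h.p. Under our conditioning, we have shown that
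$$\mathbb E|\hat z_0-z_0-c_*|\le C(\sigma/n+\delta/\sqrt n). \tag{8}$$

**Summing over targets.** On $\mathcal E_a$, for large $n$, the entry step follows the inward walk that rounds left, and stops no later than that walk. Whenever the entry step finishes, $z_0-g_0\le x_a$. If the inward walk does not fail, the entry step finishes and $z_0-g_0\ge x_a-s_a$.

Thus, on $\mathcal E_a\cap\{|c_*|\le1\}$, the quantity $\hat x_a-x_a-c_*$ is bounded above by a constant, and
$$|e^{\hat x_a-c_*}-G_a|\le CG_a\big(s_a+|\hat z_0-z_0-c_*|\big).$$
The last term is omitted if the entry step does not finish. Sum over $a$, and apply Lemma 2(i), (8), Markov's inequality, and (1). Since $R$ is arbitrary, the lemma follows. □

## B. Omitted Proofs

### B.1. Proof of Proposition 1

Write $\rho=\rho_n$. Corollary 1(i) and (ii) use only the definition of $\rho_n$, and the first gives $\log n=o(n\rho)$.

*Proof of the lower bound.* Let $\xi$ attain the minimum defining $\rho$, and let $s=\epsilon\rho$. By Lemma 1(i), w.h.p. every path of slack at most $s$ has at most $Cns$ steps. Its endpoints then satisfy
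$$\|\xi(x_j-x_i)\|\le\xi s+Cns\max_t\|\xi t\|\le C\epsilon.$$
Fix $\epsilon<1$ small enough that this is less than $1/4$. The sets
$$I_0=\{i:\|\xi x_i\|\le\tfrac18\},\qquad I_1=\{i:\|\xi x_i\|\ge\tfrac38\}$$
are then more than $s$ apart in the distance $D$. Each condition defines a subset of $[0,2]$ of length at least $1/4$. By Chebyshev's inequality, w.h.p. both sets have $p$-mass at least $c$.

Put $y_i=x_i+\frac12\min\{s,D(I_0,i)\}$. This changes $x_j-x_i$ by at most $\frac12D(i,j)\le\frac12|x_j-x_i-t|$ for every $t\in T$, so $y$ lies in the cell of $x$. It multiplies the ratio of the masses of $I_1$ and $I_0$ by $e^{s/2}$. Hence $W_n\ge cs$ w.h.p. □

*Proof of the upper bound.* The case $d=1$ is trivial, so let $d\ge2$. Then $\rho\to0$. Fix a positive $t_0\in T$.

**Step 1: short sums are dense.** We claim that every $z$ with $|z|\le2t_0+1$ is within $C_1\rho$ of a sum of at most $C_1n\rho$ letters. Let $t_1,\dots,t_m$ be the positive letters, and consider the lattice
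$$\Big\{\Big(\frac{v_2}n,\dots,\frac{v_m}n,\ \sum_{i=1}^mv_it_i\Big):v\in\mathbb Z^m\Big\}\subset\mathbb R^m.$$
A nonzero dual vector $(a_2,\dots,a_m,\xi)$ has $\xi t_1\in\mathbb Z$ and $a_i/n+\xi t_i\in\mathbb Z$. If $\xi=0$, its length is at least $n\ge1/(2\rho)$. Otherwise $\lceil t_1\rceil|\xi|\ge1$ is a candidate in the definition of $\rho$, so the length is again at least $c/\rho$.

The covering radius of a lattice in $\mathbb R^m$, times the length of the shortest nonzero dual vector, is bounded by a constant depending only on $m$ (Banaszczyk, 1993). Hence $(0,\dots,0,z)$ is within $C\rho$ of a lattice point. That point has $|v_i|\le Cn\rho$ for $i\ge2$, and therefore also for $i=1$. This proves the claim.

**Step 2: greedy walks have small slack.** A *greedy walk* follows a word of nonzero letters, jumping by each letter and rounding right in the whole sample. Let $J=[-K',K']$, where $K'=t_0+\max T+2$, and consider only walks whose jumps land in $J$. W.h.p., every rounding from $J$ has length at most $C\log n/n$.

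By tameness, we can choose $\ell=\lceil c\log n\rceil$ so that nonzero sums of at most $\ell$ letters exceed $n^{-1/2}$ in absolute value. A greedy walk of at most $\ell$ steps then visits distinct points. Otherwise, the letters along a cycle would have a nonzero sum of size $O(\log^2n/n)$.

Fix a starting index and a word of length $j\le\ell$. The intervals crossed while rounding contain no sample point and have distinct sample points as right endpoints, so they are disjoint. The unvisited points must avoid all of them. Summing over the visited indices and integrating over the roundings $s_r\in[0,1]$, the probability of such a walk with total slack above $s$ is at most
$$(n\max f)^j\int_{\sum s_r>s}e^{-cn\sum s_r}\,ds_1\cdots ds_j\le C^je^{-cns/2}.$$
There are polynomially many starting indices and words. Take $s=C\log n/n$ with $C$ large, and split longer walks into pieces of length $\ell$. W.h.p., every greedy walk of at most $C_1n\rho$ steps with jumps landing in $J$ has slack at most $C_2\rho$.

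**Step 3: the center.** Let $y$ be any vector in the cell of $x$, and let $x_i,x_j\in[-t_0,t_0]$. For large $n$, Step 1 gives a sum $g$ of at most $C_1n\rho$ letters with
$$x_j-x_i-(2C_1+C_2)\rho\le g\le x_j-x_i-C_2\rho.$$
Order the letters so that each partial sum lies within $\max T$ of the interval between $0$ and $g$. To do so, choose a positive letter whenever the partial sum is below $g$, and a negative one whenever it is above.

By Step 2 and induction, the jumps of the greedy walk from $x_i$ land in $J$, and it ends at a point $x_{j'}\le x_j$. Every inequality along the walk also holds for $y$, so
$$y_j\ge y_{j'}\ge y_i+g\ge y_i+x_j-x_i-C\rho.$$
After translating $y$, we therefore have $|y_i-x_i|\le C\rho$ for all points in $[-t_0,t_0]$.

**Step 4: the tails.** Apply Lemma 2 with a single block and both directions of rounding, obtaining $s_a^+$ and $s_a^-$. If neither walk fails, the inequalities along the two walks give $|y_a-x_a|\le C\rho+s_a^++s_a^-$. If one fails, then w.h.p. $x_a<-t_0$, and the ranking gives $e^{y_a}\le C$. Uniformly over the cell,
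$$\sum_a|e^{y_a}-G_a|\le C\sum_aG_a(\rho+s_a^++s_a^-)+C\,\#\{\text{failing walks}\}=O_P(n\rho+\log^2n).$$
Now apply (1) and Corollary 1(i). □

### B.2. Proof of Proposition 2

*Proof.* We may condition on the estimator's randomization. Fix an index $i$. Let $\psi:[0,\infty)\to[0,1]$ be Lipschitz and piecewise smooth, with $\psi(0)=1$ and $\psi=0$ on $[s_0,\infty)$. Define a bounded Lipschitz vector field on $\mathbb R^n$ by
$$V_j(x)=\psi(D(i,j)).$$
On a hyperplane $x_k-x_j=t$ we have $D(j,k)=0$, and so $V_j=V_k$. Thus $V$ is tangent to every face of every cell.

Let $U(z)=e^z-\alpha z$ and $S=\sum_j(\partial_jV_j-U'(x_j)V_j)$. Two integrations by parts give
$$\mathbb ES^2=\mathbb E\sum_{j,k}\partial_jV_k\,\partial_kV_j+\mathbb E\sum_jU''(x_j)V_j^2.$$
This holds for smooth bounded fields with bounded derivatives, and it extends to $V$ by mollification.

Near almost every $x$, the function $D(i,j)$ is affine and equals the slack of one shortest path, all of whose steps have positive slack. Hence $\partial_kV_j\neq0$ only if $k=j$ or $D(i,k)<D(i,j)$. Also $|\partial_jD(i,j)|=1$ for $j\ne i$. The off-diagonal products vanish, and $\mathbb EU''(x_j)=\alpha$, so
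$$\mathbb ES^2\le\mathbb E\sum_{j\ne i}\psi'(D(i,j))^2+\alpha n. \tag{9}$$

Fix $j\ne i$ and let $Z=x_i-x_j-g$, where $g$ is any real function of the cell. Let $\varphi$ be $Z$ clipped to $[-\eta,\eta]$. Apply the divergence theorem on each cell. The boundary terms vanish by tangency, so $\mathbb E[V\cdot\nabla\varphi]=-\mathbb E[\varphi S]$. Since $V\cdot\nabla\varphi=\mathbf 1\{|Z|<\eta\}(1-V_j)$, symmetry and Lemma 1(ii) give
$$\Pr(|Z|<\eta)\le\eta\sqrt{\mathbb ES^2}+\Pr(D(i,j)\le s_0)\le\eta\sqrt{\mathbb ES^2}+\frac{C(1+ns_0)^d}n. \tag{10}$$

Fix $\epsilon\in(0,1)$. We choose $\psi$ as follows, and bound (9) by Lemma 1(ii).

- If $d=1$, take $\psi(s)=(1-s/\epsilon)_+$. Then $\mathbb ES^2\le Cn/\epsilon$ for large $n$.
- If $d=2$, take $\psi=1$ on $[0,1/n]$ and $\psi(s)=1-4\log(ns)/\log n$ on $[1/n,n^{-3/4}]$. Each of the $O(\log n)$ dyadic ranges of $D$ contributes $O(n^2/\log^2n)$, so $\mathbb ES^2\le Cn^2/\log n$.
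- If $d\ge3$, take $\psi(s)=(1-ns)_+$. Then $\mathbb ES^2\le Cn^2$.

In each case, (10) yields
$$\Pr(|Z|<\epsilon r_n)\le C\sqrt\epsilon+o(1), \tag{11}$$
uniformly in $i$, $j$, and $g$.

W.h.p., at least $n/2$ indices have $p_i\ge c/n$. If also $\mathrm{TV}(p,\hat p)\le\epsilon r_n$, then at least $n/4$ of them have $|\hat p_i/p_i-1|\le C\epsilon r_n$. A fixed positive fraction of all pairs then satisfy
$$|x_i-x_j-\log(\hat p_i/\hat p_j)|<C\epsilon r_n.$$
Apply (11) with $g=\log(\hat p_i/\hat p_j)$, setting $g=0$ when this is not finite. Markov's inequality shows that $\Pr(\mathrm{TV}(p,\hat p)\le\epsilon r_n)\le C\sqrt\epsilon+o(1)$ for all small $\epsilon$. □

### B.3. Proof of Proposition 3

*Proof of (i).* Draw an independent gamma sample and assign its values to the events in the reported order, obtaining weights $G'_i$. Then $n^{-1}\sum_i|G'_i-G_i|$ is the $L^1$ distance between the two empirical distribution functions. Its expectation is at most $2n^{-1/2}\int_0^\infty\sqrt{\Pr(G_1>z)}\,dz$, and the integral is finite. Apply (1). □

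For the other parts, multiply $u$ and the $w_i$ by a common integer so that $u>4t_0$, and then reduce each $w_i$ modulo $u$. This does not change the $\theta_i$ modulo one.

*Proof of (ii).* Use one stage with one generator, where $w/u\equiv\theta$ modulo one. Take $k=b_n$ and $\Delta=\sqrt n$. Since $b_n$ is a convergent denominator,
$$\|h\theta\|\ge1/(2b_n)\quad\text{for }0<h<b_n. \tag{12}$$
The stage is therefore $\Delta$-separated if the constant in $b_n\le c\sqrt n$ is small enough. Since $\theta$ is within $b_n^{-2}$ of a reduced fraction with denominator $b_n$, the points $\theta,2\theta,\dots,b_n\theta$ lie within $1/b_n$ of equally spaced points modulo one. Hence $\delta\le C/b_n$, and Lemma 4 gives the stated bound.

Finally, $b_n$ has order $\sqrt n$ when $n=\lceil(b/c)^2\rceil$ for a convergent denominator $b$. It has this order for all $n$ if the partial quotients are bounded. □

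*Proof of (iii).* Choose $\gamma$ with $\lambda/2<\gamma<1/(1+\omega)$. Dirichlet's theorem forces $\omega\ge2$, so $\gamma<1/3$. Take $k=\lfloor n^\gamma\rfloor$ and $\Delta=4(L+1)k$. For each pair $i<j$, use $\lceil1/(\gamma-\lambda/2)\rceil$ stages with generators $w_i$ and $w_j$. By (4), nominal positions within a stage are at least $ck^{-\omega}$ apart. Since $k^{1+\omega}=o(n)$, every stage is $\Delta$-separated for large $n$.

The final label of a stage is uniform on the triangle $v_1\ge0$, $v_2\ge1$, $v_1+v_2\le k$. Sum geometric series along its rows or its columns. The $h$th Fourier coefficient of $v_1\theta_i+v_2\theta_j$ modulo one then has modulus at most
$$\frac1{k\max(\|h\theta_i\|,\|h\theta_j\|)}.$$
For each $1\le h\le\sqrt n$, condition (2) makes this $O(n^{-(\gamma-\lambda/2)})$ for some pair. The stages are independent, so the law $\pi$ of the final nominal position, rescaled to the unit circle, has $|\hat\pi(h)|\le C/n$.

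The Erdős–Turán inequality (Kuipers and Niederreiter, 1974, Chapter 2) bounds the discrepancy of $\pi$ by $C/N+C\sum_{h\le N}|\hat\pi(h)|/h$ for every integer $N\geq1$. Taking $N=\lfloor\sqrt n\rfloor$ gives $\delta\le C/\sqrt n$. Apply Lemma 4 with $\sigma=1$. □

### B.4. Proof of Proposition 4

We need two standard facts from Diophantine approximation, and include proofs in the form we use.

**Lemma 5.** *If $\|v\cdot\theta\|\ge c|v|^{-\omega'}$ for all nonzero $v\in\mathbb Z^m$, then (2) holds with $\lambda=(\omega'-m+1)/m$.*

*Proof.* Let $h_i$ be the integer nearest to $h\theta_i$. By the pigeonhole principle, some nonzero $v$ with $|v|_\infty\le h^{1/m}$ has $\sum_iv_ih_i\equiv0$ modulo $h$. Then
$$ch^{-\omega'/m}\le\|v\cdot\theta\|\le mh^{1/m-1}\max_i\|h\theta_i\|.\qquad□$$

**Lemma 6.** *Let $\mathcal S$ be a set of $r$ positive integers, and let $\epsilon>0$. For every sufficiently large integer $a$, there is a $c>0$ such that*
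$$\Big|\sum_{j\in\mathcal S}v_j\log(1+j/a)\Big|\ge c|v|^{-r-\epsilon}\quad\text{for all nonzero }v\in\mathbb Z^{\mathcal S}.$$

*Proof.* Here $C$ depends only on $\mathcal S$. Denote the linear form by $\ell(v)$, and let $P(z)=z\prod_{j\in\mathcal S}(z-j)$. For $N\ge1$ and a polynomial $A$, put $R_A=AP^N/(z+a)^{N+1}$ and
$$\mathcal L(A)=\sum_jv_j\int_0^jR_A\,dz-\ell(v)\operatorname{Res}_{z=-a}R_A.$$

For $0\le s\le r$, expand $z^sP^N=\sum_kc_k(z+a)^k$ with integers $c_k$. The logarithms in $\mathcal L(z^s)$ cancel, leaving
$$\mathcal L(z^s)=\sum_jv_j\sum_{k\ne N}c_k\frac{(a+j)^{k-N}-a^{k-N}}{k-N}.$$
For $j\in\mathcal S\cup\{0\}$, the factor $(z-j)^N$ shows that $(a+j)^{N-k}$ divides $c_k$ when $k<N$. Thus $\mathcal L(z^s)$ has denominator dividing $\operatorname{lcm}(1,\dots,rN+r)$, which is at most $C^N$.

These $r+1$ values are not all zero. To see this, note that for any nonzero polynomial $B$, the derivative of $BP^{N+1}/(z+a)^N$ equals $R_A$, where
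$$A=B'P(z+a)+(N+1)BP'(z+a)-NBP.$$
This $A$ has degree exactly $\deg B+r+1$, and $\mathcal L(A)=0$. If $\mathcal L$ vanished on degrees up to $r$, it would therefore vanish on all polynomials. Taking multiples of $(z+a)^{N+1}$ would show that $P^N\sum_jv_j\mathbf 1_{[0,j]}$ is orthogonal to all polynomials. This forces $v=0$.

For $A=z^s$, the integrals are at most $C^Na^{-N}$ in absolute value, and $|c_N|\le C^Na^{rN+r}$. Hence
$$1\le C^N\big(|v|a^{-N}+|\ell(v)|\,a^{rN+r}\big).$$
For $a>C$, take the least $N\ge1$ with $|v|(C/a)^N\le\frac12$. This gives $|\ell(v)|\ge c|v|^{-\log(Ca^r)/\log(a/C)}$, and the exponent tends to $-r$ as $a\to\infty$. □

*Proof of Proposition 4.* (i) Take $u=1$ and $\theta_i=2^{i/d}$ for $1\le i\le m=d-1$. A nonzero integer combination of $1,\theta_1,\dots,\theta_m$ has algebraic norm at least one in absolute value. It follows that $\|v\cdot\theta\|\ge c|v|^{-(d-1)}$. So the vocabulary is tame, (4) holds with $\omega=d-1$, and Lemma 5 gives (2) with $\lambda=1/(d-1)$.

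Proposition 1 and Corollary 1 give the worst-case entry. For $d=2$, apply Proposition 3(ii) with $\theta=\sqrt2$. For $d\ge3$, we have $\lambda(1+\omega)=d/(d-1)<2$, and Proposition 3(iii) applies.

(ii) Wu and Wang (2014) prove a linear independence measure for $1,\log2,\log3$ with exponent less than $4.12$. In particular, $\theta=\log_23$ satisfies $\|h\theta\|\ge ch^{-4.12}$. Corollary 1(iii) gives $\rho_n\le Cn^{-1/5.12}$. The convergent denominator after $b_n$ exceeds $c\sqrt n$ and is at most $1/\|b_n\theta\|$, so $b_n\ge cn^{1/8.24}$. Propositions 1 and 3(ii) give the two bounds for all $n$.

If $n=b^2$ for a convergent denominator $b$, then (12) gives $h+n\|h\theta\|\ge b/2$ for all $h\ge1$. By (3), $\rho_n\le Cn^{-1/2}$ for these $n$. The remaining claim is part of Proposition 3(ii).

(iii) By the Borel–Cantelli lemma, almost every $(\theta_1,\theta_2)$ satisfies (4) with $\omega=2+\epsilon$. Lemma 5 then gives $\lambda=(1+\epsilon)/2$, and $\lambda(1+\omega)<2$ for small $\epsilon$.

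For $Q=\{a,\dots,a+m+1\}$, take $u=\log(1+(m+1)/a)$ and $w_i=\log(1+i/a)$ for $i\le m$. Let $a$ be large. Lemma 6 with $r=3$ gives (4) with $\omega=3+\epsilon$. Lemma 6 with $r=m+1$, followed by Lemma 5, gives (2) with $\lambda=(2+\epsilon)/m$. For $m=5$ and small $\epsilon$,
$$\lambda(1+\omega)=(2+\epsilon)(4+\epsilon)/5<2.$$
In both cases, Proposition 3(iii) applies.

(iv) The same construction gives (2) with $\lambda=3/m$ for the tame vocabulary $\{2,\dots,a+m+1\}$, once $a$ is large enough given $m$. Take $m\ge3/\epsilon$, and apply Proposition 1 and Corollary 1(iii). □

[^1]: Bhattacharya and Roth (2016) report Euclidean distance divided by $n$. That quantity is at most $\sqrt2/n$ for every mechanism, so we use total variation to compare different values of $n$.

[^2]: With exponentially small probability, the sizes sum to more than $n-1$. In that case, or if all the final weights are zero, the scheme outputs the uniform distribution. In the analysis we extend the list with fictitious independent draws.
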